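# MESOSCOPIC COLLECTIVE ACTIVITY IN EXCITATORY NEURAL FIELDS: THE HYDRODYNAMIC LIMIT AT NEAR-CRITICAL GAIN

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Qin and Sheremet [2022] argued heuristically that the mesoscopic state of an excitatory neural field consists of two averages, the kinetic energy $J$ and the excitability, and they fitted the firing rate by a function of $J$ with a pole. We prove that, near critical gain, the leading-order form of their equations is the hydrodynamic limit of a network of noisy threshold neurons with instantaneous synapses. The neurons lie on a torus of any dimension, have connections of range $\delta\to0$, and reset by subtraction of the threshold. We assume that the gain is within $O(\delta^2)$ of its critical value, that leak, input and excitability act on the time scale $\delta^{-2}$, and that the initial state is asynchronous, with $J$ below half the threshold. The number of connections per neuron must diverge at a stated rate, which is polylogarithmic in $1/\delta$ in two or more dimensions. In threshold units, the activation function is exactly $N=D/(\frac12-J)$, where $D$ is the noise intensity. The limit is deterministic, and convergence persists after the firing rate blows up. Outside a closed set of times of box dimension at most $1/2$, the limit is a classical solution. At the remaining times it may jump, and the jumps are synchronous bursts that solve an obstacle problem.

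# 1. INTRODUCTION

Neural field equations [Wilson and Cowan, 1973, Amari, 1977] rest on the idea that, at a scale between the cell and the whole cortex, a population of neurons has a state made of a few local averages. Qin and Sheremet [2022] gave this idea a thermodynamic form. In their "powder keg" picture, action potentials only redistribute energy. The state variables are the mean subthreshold current $J$ and the mean excitability $H$, and the firing rate $N$ describes energy transfer. Their equations are

$$\partial_tJ=\epsilon H(N+M_2\nabla^2N+Q)-\frac{J}{\tau_j}-Nj_c,\qquad \partial_tH=\frac{1-H}{\tau_h}-N\frac{h_N}{h_0},\tag{1}$$

closed by the fitted activation function $N=A[(J_c-J)^{-1}-J_c^{-1}]$. They call their derivation heuristic and leave open a rigorous passage from cell dynamics to a hydrodynamic description. The closure is the main obstacle. The firing rate is the flux of a distribution through a threshold, and in general the mean of the distribution does not determine it. The pole raises a second question, because the equations do not say what happens if $J$ reaches $J_c$.

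A note on terminology. We call a limit *kinetic* if its unknown is the distribution of cell states, and *hydrodynamic* if its unknowns are finitely many local averages. The *gain* is the total current delivered by one spike, divided by the current lost at reset. Its critical value is 1.

For noisy threshold neurons, the rigorous theory is mainly kinetic [see the review by Carrillo and Roux, 2025]. The Fokker-Planck equation of Brunel and Hakim [1999] can blow up under excitatory coupling [Cáceres et al., 2011]. Delarue et al. [2015] and Dou et al. [2024] construct solutions past blow-up as subsequential limits, and Hambly et al. [2026] obtain a unique kinetic limit when spikes are transmitted gradually. Closed field equations have been derived from Hawkes processes [Chevallier et al., 2019] and from rate neurons [Avitabile and MacLaurin, 2024], where the activation function is already part of the cell model. The exact closure of Montbrió et al. [2015] relies on the special structure of quadratic neurons with Lorentzian heterogeneity.

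Two results from outside neuroscience are closest to the mechanism studied here. Baker et al. [2025] consider Brownian particles coupled through their mean reflection term, with no spatial structure or reset. At critical coupling they find a family of exponential equilibria, selected by the conserved mean. Carlson et al. [1990, 1993] prove hydrodynamic limits with a pole in the diffusion coefficient for reversible lattice models of self-organized criticality. We know of no earlier derivation of a closed local field equation from noisy threshold neurons with instantaneous synapses, even for short times.

This study gives such a derivation, for all times, in the near-critical regime specified in section 2.1. Take $j_c=1$, let $\delta$ be the connection range, and write the gain as $1+\delta^2\eta$. We assume slow leak, input and excitability, reset by subtraction, an asynchronous initial state with $J<\frac12$, and sufficiently many connections. Theorem 1 states that, on the time scale $\delta^{-2}$, the network converges to a deterministic field. Theorem 2 states that this field satisfies

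$$\partial_tJ=\mu\nabla^2N+\eta N+q-\gamma J,\qquad \partial_t\eta=r-\beta\eta-\kappa N,\tag{2}$$

$$N=\frac{D}{\frac12-J},\tag{3}$$

outside a set of times of box dimension at most $1/2$, and it describes the jumps that can occur on that set. The fitted activation function is therefore exact in this regime, apart from its additive constant, with $A=D$ and with the pole at half the threshold.

The proof compares cumulative spike counts with barriers. This idea comes from the least action principle for sandpiles and its use in scaling limits [Fey et al., 2010, Pegden and Smart, 2013, Bou-Rabee, 2021], and from the monotone-scheme and perturbed-test-function methods [Barles and Souganidis, 1991, Evans, 1989]. Here, leak and excitability destroy monotonicity, and the usual barriers degenerate at the pole. We construct barriers by running a regularized solution slightly ahead of and slightly behind the network's clock. An a priori bound on $\int\max_xN\,dt$ keeps the clock error small through blow-up.

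The limit is derived in section 2. Its singular times and bursts are described in section 3, and the scope of the results is discussed in section 4. Two technical estimates are proved in the appendices.

# 2. DERIVATION OF THE GOVERNING EQUATIONS

**2.1. Microscopic dynamics.** Place $n=\ell^d$ neurons at the points $x_i$ of the lattice of mesh $1/\ell$ in the unit torus $\mathbb T^d$. Let $F\ge0$ be a radial Lipschitz function supported in the unit ball, with $\int F=1$. Put

$$w_{ik}=\frac{F((x_k-x_i)/\delta)}{\sum_lF((x_l-x_i)/\delta)},\qquad (Kf)_i=\sum_kw_{ik}f_k,\qquad \mu=\frac12\int z_1^2F(z)\,dz .$$

Each neuron has of the order of $m=n\delta^d$ connections. We let $\delta\to0$, with

$$\frac{m}{m_d\log(1/\delta)}\to\infty,\qquad m_1=\delta^{-1},\quad m_2=\log(1/\delta),\quad m_d=1\ \ (d\ge3).\tag{4}$$

The matrix $K$ is symmetric and $w_{ik}\le C/m$. By Taylor expansion, $\delta^{-2}(K\psi-\psi)\to\mu\nabla^2\psi$ uniformly for $\psi$ in a compact subset of $C^2(\mathbb T^d)$.

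Fix $D,\kappa>0$ and $\beta,\gamma,r\ge0$, and smooth functions $q(x,t)$, $\eta_0(x)$ and $J_0(x)<\frac12$. Neuron $i$ has current $j_i\in\mathbb R$ and gain $1+\delta^2\eta_i$. One unit of the time $t$ equals $\delta^{-2}$ units of cell time. While all currents are below the threshold 1,

$$dj_i=(q(x_i,t)-\gamma j_i)\,dt+\delta^{-1}\sqrt{2D}\,dW_i,\qquad d\eta_i=(r-\beta\eta_i)\,dt,\tag{5}$$

where the $W_i$ are independent Brownian motions.

When a current reaches 1, an instantaneous cascade takes place in *rounds*. In each round, every neuron of the set $\mathcal A=\{k:j_k\ge1\}$ fires once, and the following updates are made simultaneously:

$$j_i\mapsto j_i-\mathbf 1_{\mathcal A}(i)+(1+\delta^2\eta_i)\sum_{k\in\mathcal A}w_{ik},\qquad \eta_i\mapsto\eta_i-\kappa\delta^2\mathbf 1_{\mathcal A}(i).\tag{6}$$

The cascade ends when $\mathcal A$ is empty. This defines the process as long as finitely many rounds have occurred. Let $M_i(t)$ be the number of spikes of neuron $i$ in $[0,t]$. Values at time $t$ are taken after any cascade at $t$. A *stage* is either such a state or the state just before a round, and stages are ordered chronologically.

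Initially $\eta_i(0)=\eta_0(x_i)$. The currents $j_i(0)<1$ are independent of each other and of the noise, have means $J_0(x_i)$, and have a uniformly bounded exponential moment. We assume that the state is *asynchronous*, meaning that each $j_i(0)$ is uniformly distributed modulo 1. An example is a uniform variable on $[0,1)$ minus an independent exponential variable of mean $\frac12-J_0(x_i)$. We write $\mathcal F_t$ for the filtration generated by the initial state and the noise.

**2.2. Scaling up considerations.** In equations (1), take $j_c=1$, rescale time by $\delta^{-2}$, and set

$$\epsilon H=1+\delta^2\eta,\qquad (M_2,\ Q,\ \tau_j^{-1},\ \tau_h^{-1})=\delta^2(\mu,\ q,\ \gamma,\ \beta),\qquad \Big(\frac{\epsilon-1}{\tau_h},\ \frac{\epsilon h_N}{h_0}\Big)=\delta^4(r,\ \kappa).$$

The result is (2), up to terms of order $\delta^2$. In this scaling a spike almost conserves the total current, so $J$ varies slowly and the local population has time to equilibrate.

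Solutions of (2)-(3) can reach the pole. As a tool, we therefore replace (3) by

$$J=\tfrac12+B(N),\qquad B(N)=\alpha^2N-\frac DN,\qquad 0<\alpha\le1 .\tag{7}$$

The function $B$ is an increasing bijection from $(0,\infty)$ to $\mathbb R$. The network itself does not involve $\alpha$. Denote the solution of (2), (7) with data $(J_0,\eta_0)$ by $(J^\alpha,\eta^\alpha,N^\alpha)$, and put

$$U^\alpha=\int_0^tN^\alpha\,ds,\qquad V^\alpha=\int_0^te^{\gamma s}N^\alpha\,ds,\qquad \hat N^\alpha(t)=\max_xN^\alpha(x,t).$$

We set $V^\alpha=0$ at negative times.

**Lemma 1.** *Equations (2), (7) have a unique global classical solution. For each $T$ there is a constant $C$, independent of $\alpha$, such that on $[0,T]$*

$$|J^\alpha|+|\eta^\alpha|+V^\alpha+\frac1{N^\alpha}\le C,\qquad \int_0^T\hat N^\alpha\,dt\le C,\tag{8}$$

$$\hat N^\alpha(t)^{-2}\ge\hat N^\alpha(s)^{-2}-C(t-s)\qquad(s<t).\tag{9}$$

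The proof is in appendix A.

**2.3. Energy balance.** We first integrate out the excitability. Given a point $x$ and a bounded history $f(s)$, let $\xi_f$ solve

$$\xi_f'=r-\beta\xi_f+(\beta-\gamma)\kappa e^{-\gamma s}f,\qquad \xi_f(0)=\eta_0(x),$$

and define

$$\Gamma_x(t,y,f)=\xi_f(t)\,y-\frac\kappa2e^{-\gamma t}y^2+\int_0^t\Big(e^{\gamma s}q(x,s)-\xi_f'f-\frac{\kappa\gamma}2e^{-\gamma s}f^2\Big)ds .$$

For bounded arguments,

$$|\Gamma_x(t,y,f)-\Gamma_{x'}(t',y',g)|\le C\Big(|x-x'|+|t-t'|+|y-y'|+\int_0^{\min(t,t')}|f-g|\,ds\Big).\tag{10}$$

The history enters only through an $L^1$ norm, so a small error in the timing of a burst causes only a small error in $\Gamma$.

Integrating (2) in time, and integrating $\int\eta^\alpha\,dV^\alpha$ by parts, gives

$$\eta^\alpha=\xi_{V^\alpha}-\kappa e^{-\gamma t}V^\alpha,\qquad e^{\gamma t}J^\alpha=J_0+\mu\nabla^2V^\alpha+\Gamma_x\big(t,V^\alpha(x,t),V^\alpha(x,\cdot)\big).\tag{11}$$

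By (8), $\nabla^2V^\alpha$ is bounded. Hence $V^\alpha$ is Lipschitz in $x$, uniformly in $\alpha$ and on bounded time intervals.

The corresponding network quantities are

$$V_k=\delta^2\int_{[0,t]}e^{\gamma s}\,dM_k,\qquad \bar V=KV,\qquad Z_k=\delta^{-1}\sqrt{2D}\int_0^te^{\gamma s}\,dW_k .$$

By (5) and (6), at every stage we have $\eta_k=\xi_{V_k}-\kappa e^{-\gamma t}V_k$ and

$$e^{\gamma t}j_k=Y_k-\delta^{-2}V_k,\qquad Y_k=j_k(0)+Z_k+\delta^{-2}\bar V_k+G_k.\tag{12}$$

Here $G_k=\int_0^te^{\gamma s}q(x_k,s)\,ds+\sum\eta_k\,\Delta\bar V_k$. The sum runs over past rounds, $\Delta\bar V_k$ is the increment in a round, and $\eta_k$ is evaluated before that round.

Fix $T$, and let $R-2$ be a bound for all the $V^\alpha$ on $[0,T+1]$. We freeze the spike counts at the first stage at which $\max_k\bar V_k>R$. Since $\sum_k\bar V_k=\sum_kV_k$, only finitely many rounds precede that stage. Earlier stages with time at most $T$ are called *admissible*.

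Put $\Xi_k=|j_k(0)|+\|Z_k\|_{C^{1/3}[0,T]}$, where the Hölder norm includes the supremum. Call neuron $k$ *ordinary* if $\Xi_k\le\delta^{-3/2}$, and *exceptional* otherwise. The variables $\delta\Xi_k$ have a uniformly bounded exponential moment, and $n/m=\delta^{-d}$. Taking expectations therefore shows that

$$\frac1m\sum_{k\ \text{exceptional}}(\delta^{-2}+\Xi_k)\to0\quad\text{in probability.}\tag{13}$$

**Lemma 2.** *At every admissible stage:*

*(a) $\delta^{-2}V_k$ is at most the larger of $0$ and the supremum of $Y_k$ over strictly earlier stages;*

*(b) $V_k+|G_k|\le C(1+\delta^2\Xi_k)$;*

*(c) if $k$ is ordinary, then $V_k=\bar V_k+O(\delta^{1/2})$ and $G_k=\Gamma_{x_k}(t,\bar V_k,\bar V_k(\cdot))+O(\delta^{1/2})$.*

*Proof.* If $k$ fires at time $s$, then $Y_k-\delta^{-2}V_k\ge e^{\gamma s}$ before the round, and the spike adds $e^{\gamma s}$ to $\delta^{-2}V_k$. This proves (a).

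Since $\eta_k\le C$, we have $G_k\le C$. Then (a) gives $V_k\le\bar V_k+\delta^2(\Xi_k+C)$. Together with $\eta_k\ge-C-\kappa V_k$, this proves (b).

Now let $k$ be ordinary. A round in which $k$ does not fire leaves $j_k<2+C\delta^2$. A round in which it fires raises $j_k$ by at most $C\delta^2$, and by (b) there are at most $C\delta^{-2}$ such rounds. Hence $j_k\le C$, and (12) gives $\bar V_k-V_k\le C\delta^{1/2}$. The opposite inequality was obtained above.

In the sum defining $G_k$, we may therefore replace $\eta_k$ by $\xi_{\bar V_k}-\kappa e^{-\gamma s}\bar V_k$, with error $O(\delta^{1/2})$. Each increment of $\bar V_k$ is $O(\delta^2)$, so $\bar V_k\,\Delta\bar V_k$ may be replaced by $\Delta(\bar V_k^2/2)$, with total error $O(\delta^2)$. Integration by parts completes (c). ∎

The locally averaged noise $KZ$ need not be small under condition (4). The next lemma, proved in appendix B, absorbs it into a small correction of the barriers.

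**Lemma 3.** *Let $\zeta=(\zeta_k)$ solve $\delta^2\zeta'=KZ+K\zeta-\zeta$ with $\zeta(0)=0$. Then $\max_k\sup_{t\le T}|\delta^2\zeta_k'(t)|\to0$ in probability.*

We use Bernstein's inequality in the following form. A $K$-average of independent variables with a uniformly bounded exponential moment deviates from its mean by more than a fixed amount with probability at most $2e^{-cm}$. By (4), $n\delta^{-p}e^{-cm}\to0$ for every $p$. In particular,

$$\max_i|(Kj(0))_i-J_0(x_i)|\to0\quad\text{in probability.}\tag{14}$$

**2.4. The activation function.** The origin of (3) is easiest to see without leak. A neuron driven at rate $N$ has fired a number of times equal to the integer part of the running maximum of its input. Its current is therefore the fractional part of that maximum, minus the distance of the input below the maximum. The fractional part becomes uniform and the distance becomes exponential with mean $D/N$, so $J=\frac12-D/N$. We need a version of this computation for a finite time window.

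Fix $\rho\in(0,1)$ and $0<\nu_0<\nu_1$. Smooth the integer part by setting

$$\phi^\pm(y)=\rho^{-1}\int_0^\rho\lfloor y\pm u\rfloor\,du.$$

These functions are $\rho^{-1}$-Lipschitz and satisfy $\phi^-\le\lfloor\cdot\rfloor\le\phi^+$. The differences $\phi^\pm(y)-y$ have period 1 and mean $-\frac12\pm\frac\rho2$.

For $L>0$, $t\le T$ and $\nu\in[\nu_0,\nu_1]$, let $t_1=(t-L\delta^2)_+$ and

$$S_k=j_k(0)+\sup_{t_1\le s\le t}\big[Z_k(s)-\nu\delta^{-2}(t-s)\big],$$

$$P_k=\sup_{0\le s<t_1}\big[Z_k(s)-Z_k(t)-\nu_0\delta^{-2}(t-s)\big]_+,$$

with $P_k=0$ if $t_1=0$. Given offsets $b=(b_k)$, define

$$\Theta_k^\pm(b)=e^{\gamma t}\phi^\pm\big(e^{-\gamma t}(S_k+b_k)\big)-b_k-j_k(0)-Z_k(t)\pm P_k/\rho .$$

**Lemma 4.** *There are $L$ and $c>0$ such that the following holds for small $\delta$, uniformly in $i,t,\nu,b$. Suppose that $t_1>0$ and that $b$ is $\mathcal F_{t_1}$-measurable. For either sign, with probability at least $1-6e^{-cm}$,*

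$$\pm\Big[(K\Theta^\pm(b))_i-\frac{De^{2\gamma t}}\nu+\frac{e^{\gamma t}}2\Big]\le C\rho,\tag{15}$$

*where $C$ depends only on $\gamma T$. If $t_1=0$ and $b$ is deterministic, the same holds for the upper sign.*

*Proof.* Write $\Theta_k^\pm=\Theta_k'+\Theta_k''\pm P_k/\rho$, with $\Theta_k'=S_k-j_k(0)-Z_k(t)\ge0$. Then $\Theta_k''$ is a bounded Lipschitz function of $S_k+b_k$, with period $e^{\gamma t}$ and average $e^{\gamma t}(-\frac12\pm\frac\rho2)$.

Let $\lambda=\nu_0/(2De^{2\gamma T})$. The process

$$u\mapsto\exp\big(\lambda[Z_k(t-\delta^2u)-Z_k(t)]-\lambda\nu_0u/2\big)$$

is a supermartingale in its own filtration. Hence, for $y\ge0$,

$$\mathbb P(\Theta_k'>y)\le e^{-\lambda y},\qquad \mathbb P(P_k>y)\le e^{-\lambda y-\lambda\nu_0L/2}.\tag{16}$$

In particular $\mathbb EP_k\le\rho^2$ for large $L$.

On the window, in the variable $u=(s-t_1)/\delta^2$, the increments of $Z_k$ can be replaced by those of $\sigma W_u$, where $\sigma^2=2De^{2\gamma t}$ and $W$ is a standard Brownian motion. The supremum of the error tends to zero in mean. If $t_1>0$, time reversal gives

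$$\mathbb E\Theta_k'=\mathbb E\sup_{u\le L}(\sigma W_u-\nu u)+o(1).$$

If $t_1=0$, the right-hand side is an upper bound. The supremum over all $u\ge0$ is exponential with mean $\sigma^2/2\nu=De^{2\gamma t}/\nu$. By the argument for (16), restricting it to $u\le L$ changes the mean by an amount exponentially small in $L$.

We turn to $\Theta_k''$. If $t_1>0$, then up to the same error $S_k+b_k$ is an $\mathcal F_{t_1}$-measurable variable plus $\sup_{u\le L}(\sigma W_u+\nu u)$. By time reversal and the argument for (16), this supremum is attained in $[L/2,L]$, except with probability exponentially small in $L$. The supremum over $[L/2,L]$ equals $\sigma W_{L/2}$ plus an independent variable. As $L\to\infty$, the law of $\sigma W_{L/2}$ modulo $e^{\gamma t}$ tends to the uniform law in total variation. So, for large $L$ and small $\delta$, the conditional mean of $\Theta_k''$ is within $C\rho$ of $-e^{\gamma t}/2$.

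If $t_1=0$, then $e^{\gamma t}=1+o(1)$. The same estimate holds for the unconditional mean, because $j_k(0)$ is uniform modulo 1 and independent of the noise.

The $\Theta_k'$ are independent, and so are the $P_k$. The $\Theta_k''$ are independent given $\mathcal F_{t_1}$ when $t_1>0$, and independent when $t_1=0$. Three applications of Bernstein's inequality give (15). ∎

**2.5. Mesoscopic dynamics.** The central step is that the network follows the regularized field up to a small error in time.

**Proposition 5.** *There is a constant $C_*$, depending on $T$, with the following property. For every sufficiently small fixed $\alpha$, with probability tending to one as $\delta\to0$, all stages up to time $T$ are admissible and*

$$V^\alpha(x_i,t-C_*\alpha)-2\alpha\le\bar V_i(t)\le V^\alpha(x_i,t+C_*\alpha)+\alpha\qquad\text{for all } i \text{ and all } t\le T.\tag{17}$$

*Proof.* Parameters are chosen in the following order: a constant $a\ge1$; then $\alpha$; then $\nu_0,\nu_1,\rho$; then $L$; and finally $\delta\to0$. We work on an event of probability tending to one, on which the quantities in (13), (14) and Lemma 3 are bounded by a deterministic sequence tending to zero. Terms $o(1)$ are uniform on this event, and may depend on the parameters chosen before $\delta$.

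*i) Barriers.* Define

$$\omega(\tau)=\alpha\exp\Big(a\int_0^\tau\hat N^\alpha\,ds\Big),\qquad \theta_\pm(t)=\inf\{\tau\ge0:\ \tau\mp\omega(\tau)>t\}.$$

By (8), $\alpha\le\omega\le C_*\alpha$ on $[0,T+1]$, with $C_*$ independent of $\alpha$. We take $C_*\alpha<1$. The function $\theta_-$ is continuous. The function $\theta_+$ may jump, and since $\omega$ increases, $\theta_+(t)-\theta_+(s)\ge t-s$ for $s<t$.

With $\alpha_+=0$ and $\alpha_-=\alpha$, put

$$y_k^\pm(t)=V^\alpha(x_k,\theta_\pm(t))-\alpha_\pm+\delta^2\zeta_k(t).$$

It suffices to prove that $\bar V_k\le y_k^+$ at all stages and $\bar V_k(t)>y_k^-(t)$ at all times up to $T$. Both inequalities hold initially. Suppose that one fails, and consider the first failure, at time $t$ and neuron $i$. Below, the upper sign refers to failure of the upper barrier, and the lower sign to failure of the lower one.

By Lemma 3 and the lower bound on $N^\alpha$, the barrier $y_k^+$ increases with time. An upper failure therefore occurs in a round. It overshoots by $O(\delta^2)$, so the resulting stage is admissible. At a lower failure, $\bar V_i(t)=y_i^-(t)$ and $\bar V_k(t)\ge y_k^-(t)$ for all $k$, because $y^-$ is continuous and $\bar V$ is nondecreasing and right-continuous.

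Put $\tau=\theta_\pm(t)$, and abbreviate $N=N^\alpha(x_i,\tau)$, $\omega=\omega(\tau)$ and $\omega'=\omega'(\tau)$. In the upper case $\tau\ge\alpha$. In the lower case $V^\alpha(x_i,\tau)\ge\alpha-o(1)$. In both cases, then, $\tau$ is bounded away from zero independently of $\delta$, and

$$t=\tau\mp\omega,\qquad \omega'\ge a\omega N.\tag{18}$$

In the upper case, the definition of $\theta_+$ also forces $\omega'\le1$. Consequently $\alpha^2N\le\alpha\omega N\le\omega$. Thus the upper barrier skips the times at which the term $\alpha^2N$ in (7) matters.

*ii) The history term.* For $0\le s<\tau-\omega$ we have $\theta_\pm(s)\le\tau$, and hence $|\theta_\pm(s)-s|\le\omega$ for both signs. Both barriers hold at such times, so

$$|\bar V_k(s)-V^\alpha(x_k,s)|\le V^\alpha(x_k,s+\omega)-V^\alpha(x_k,s-\omega)+\alpha+o(1).$$

The rest of $[0,\min(t,\tau)]$ has length at most $\omega$. The integral of the left-hand side over $[0,\min(t,\tau)]$ is therefore at most $(3R+T)\omega+o(1)$.

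From now on $k$ ranges over neurons with $|x_k-x_i|\le\delta$. Put $\Gamma_k=\Gamma_{x_k}(t,V^\alpha(x_k,\tau)-\alpha_\pm,\bar V_k(\cdot))$. By (10) and (11),

$$\Big|J_0(x_i)+\mu\nabla^2V^\alpha(x_i,\tau)+(K\Gamma)_i-\tfrac12e^{\gamma t}-e^{\gamma\tau}B(N)\Big|\le C_1\omega+o(1),\tag{19}$$

where $C_1$ is independent of $a$ and $\alpha$.

*iii) The response of one neuron.* Set

$$\nu=\frac{e^{\gamma\tau}N}{1\mp\omega'/3},\qquad X_k(s)=\delta^{-2}y_k^\pm(s)+\Gamma_{x_k}\big(s,y_k^\pm(s),\bar V_k(\cdot)\big).$$

Choose $\nu_0,\nu_1$, independently of $\delta$, so that all possible values of $\nu$ lie in $[2\nu_0,\nu_1/2]$ and $N^\alpha\ge2\nu_0$ everywhere.

By (10), the map $y\mapsto\delta^{-2}y+\Gamma_{x_k}(s,y,\bar V_k(\cdot))$ is increasing on $[-R,R]$ for small $\delta$. Lemma 2(c) then gives, for ordinary $k$,

$$\pm\big[Y_k-j_k(0)-Z_k(s)-X_k(s)\big]\le o(1).\tag{20}$$

In the upper case this holds at every stage before the failure, with $s$ the time of the stage. In the lower case it holds at all times $s\le t$.

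Let $t'$ be the largest multiple of $\delta^6$ not exceeding $t$, and let $t_1=(t'-L\delta^2)_+$. In the lower case $t_1>0$. The derivative of $\omega(\cdot)$ is continuous and bounded away from zero. So for $s\in[t_1,t]$ and small $\delta$,

$$\tau-\theta_+(s)\ge\frac{t-s}{1-\omega'/2}\quad\text{(upper case)},\qquad \tau-\theta_-(s)\le\frac{t-s}{1+\omega'/2}\quad\text{(lower case)}.$$

To check the first inequality, let $u$ be its right-hand side. For $s<t$ we have $(\tau-u)-\omega(\tau-u)=t-(1-\omega'+o(1))u>s$, and so $\theta_+(s)\le\tau-u$. The second follows by differentiating $\theta_-$.

Since $\partial_\tau V^\alpha=e^{\gamma\tau}N^\alpha$ is continuous, these bounds, (10) and Lemma 3 yield

$$\pm\big[X_k(t)-X_k(s)-\nu\delta^{-2}(t-s)\big]\ge0\qquad(t_1\le s\le t).$$

In the upper case, the bound $\tau-\theta_+(s)\ge t-s$ similarly gives $X_k(t)-X_k(s)\ge\nu_0\delta^{-2}(t-s)$ for all $s\le t$.

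We evaluate $S_k$, $P_k$ and $\Theta_k^\pm$ at time $t'$. For ordinary $k$, the noise $Z_k$ varies by at most $\delta^{1/2}$ on $[t',t]$. In the upper case, (20) and Lemma 2(a) give, at the failure,

$$\delta^{-2}V_k\le X_k(t)+S_k+P_k+o(1).\tag{21}$$

The alternative value $0$ in Lemma 2(a) is covered, because $X_k(t)\ge c\delta^{-2}$ and $S_k\ge-\delta^{-3/2}$.

In the lower case, $j_k(s)<1$ and (12) give $\delta^{-2}V_k(t)>Y_k(s)-e^{\gamma t}$ for all $s\le t$. Hence

$$\delta^{-2}V_k>X_k(t)+S_k-e^{\gamma t}-o(1).\tag{22}$$

*iv) Spike counts are integers.* Let $I_k$ be the number of spikes of neuron $k$ after time $t_1$, up to the failure. Summing over these spikes gives

$$\delta^{-2}V_k=\delta^{-2}V_k(t_1)+e^{\gamma t}I_k-e_k,\qquad e_k=\gamma\delta^{-2}\int_{t_1}^te^{\gamma(t-s)}\big(V_k(s)-V_k(t_1)\big)ds .$$

Put $b_k=X_k(t)-\delta^{-2}V_k(t_1)+e_k$, so that $e^{\gamma t}I_k=\delta^{-2}V_k-X_k(t)+b_k$. An integer at most $y$ is at most $\phi^+(y)$, and an integer greater than $y-1$ is at least $\phi^-(y)$. Thus (21) and (22) improve to

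$$\pm\big[\delta^{-2}V_k-X_k(t)-j_k(0)-Z_k(t)-\Theta_k^\pm(b)\big]\le o(1)\tag{23}$$

for ordinary $k$. Replacing $e^{\gamma t}$ by $e^{\gamma t'}$ here costs $O(\delta^4)$, since $S_k+b_k=O(\delta^{-2})$.

For exceptional $k$, Lemma 2(b) shows that the bracket in (23) is $O(\delta^{-2}+\Xi_k)$, whatever the offsets. By (13), these neurons contribute $o(1)$ to its $K$-average.

*v) Averaging.* The offsets are not $\mathcal F_{t_1}$-measurable, so Lemma 4 cannot be applied directly. However, Lemmas 2(c) and 3 show that, for ordinary $k$,

$$b_k=\big[\zeta_k(t_1)-\delta^{-2}V_k(t_1)\big]+\delta^{-2}\big(V^\alpha(x_k,\tau)-\alpha_\pm\big)+g_k+o(1).\tag{24}$$

Here $g_k=\Gamma_k+\bar e_k$, and $\bar e_k$ is $e_k$ with $\bar V_k$ in place of $V_k$. For each fixed $t_1$, the square bracket is $\mathcal F_{t_1}$-measurable, and it vanishes if $t_1=0$.

Because $F$ is Lipschitz, Lemma 2(b) and (13) give $|\bar V_k(s)-\bar V_l(s)|\le C|x_k-x_l|/\delta$. Hence $g_k=g((x_k-x_i)/\delta)$ for a function $g$ on the unit ball whose supremum and Lipschitz constant are bounded independently of $\delta$. By the Arzelà-Ascoli theorem, $g$ is within $\rho^2$ of a member of a fixed finite family.

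In (24), drop the $o(1)$ and replace $g$ by that member. Also round $\tau$ and $\nu$ to multiples of $\delta^6$. For ordinary $k$, these operations change $\Theta_k^\pm$ by at most $2\rho+o(1)$. There are $O(n\delta^{-18})$ choices of $i$, $t'$, the sign, the rounded $\tau$ and $\nu$, and the member of the family. Lemma 4 applies to each fixed choice. With probability tending to one, (15) therefore holds for all of them at once.

We now average (23) with weights $w_{ik}$. By Lemma 3,

$$(KX(t))_i+(KZ(t))_i=\delta^{-2}y_i^\pm(t)+\mu\nabla^2V^\alpha(x_i,\tau)+(K\Gamma)_i+o(1).$$

At the failure, $\pm(\bar V_i-y_i^\pm(t))\ge0$. Using (14), (15) and (19), we obtain

$$0\le\pm\Big[e^{\gamma\tau}\Big(\alpha^2N-\frac DN\Big)+\frac{De^{2\gamma t}}\nu\Big]+C_1\omega+C\rho+o(1).$$

Insert the value of $\nu$. In the upper case $t<\tau$ and $\alpha^2N\le\omega$, while in the lower case $t>\tau$. In both cases the signed bracket is at most $e^{\gamma(T+1)}\omega-D\omega'/(3N)$. By (18),

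$$0\le\big(C_1+e^{\gamma(T+1)}-Da/3\big)\omega+C\rho+o(1).$$

Choose $a$ so that the coefficient of $\omega$ is at most $-1$, and $\rho$ so that $C\rho<\alpha/2$. Since $\omega\ge\alpha$, this is a contradiction for small $\delta$. ∎

**2.6. Summary: the hydrodynamic limit.**

**Theorem 1.** *Under the assumptions of section 2.1, there are deterministic, locally bounded fields $U,J,\eta$ on $\mathbb T^d\times[0,\infty)$, with $U$ nondecreasing in $t$, that have the following properties.*

*(a) For every $t$ outside a countable set, as $\alpha\to0$, we have $U^\alpha(\cdot,t)\to U(\cdot,t)$ and $\eta^\alpha(\cdot,t)\to\eta(\cdot,t)$ uniformly, and $J^\alpha(\cdot,t)\to J(\cdot,t)$ weakly.*

*(b) For every $T$, the probability that the network fires finitely many spikes in $[0,T]$ tends to one as $\delta\to0$.*

*(c) For every $t$ outside the same countable set and every smooth $\psi$, in probability as $\delta\to0$,*

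$$\max_i\big|\delta^2(KM(t))_i-U(x_i,t)\big|+\max_i\Big|\sum_kw_{ik}\eta_k(t)-\eta(x_i,t)\Big|\to0,$$

$$\frac1n\sum_i\psi(x_i)j_i(t)\to\int\psi(x)J(x,t)\,dx .$$

*Proof.* Part (b) is contained in Proposition 5.

Apply (17) to the same network with two values $\alpha$ and $\alpha'$, and let $\delta\to0$. This gives the deterministic inequality

$$V^\alpha(x,t-C_*\alpha)-2\alpha\le V^{\alpha'}(x,t+C_*\alpha')+\alpha'\qquad(x\in\mathbb T^d,\ t\le T).$$

Hence $\limsup_{\alpha\to0}V^\alpha(x,s)\le\liminf_{\alpha\to0}V^\alpha(x,t)$ whenever $s<t$. Define

$$V(x,t)=\inf_{s>t}\ \limsup_{\alpha\to0}V^\alpha(x,s).$$

This function is nondecreasing and right-continuous in $t$, and Lipschitz in $x$ uniformly on bounded time intervals. Exclude the countably many jump times of $\int V\,dx$. At any other $t$, we have $V^\alpha(\cdot,t_\alpha)\to V(\cdot,t)$ uniformly whenever $t_\alpha\to t$.

Define $U=e^{-\gamma t}V+\gamma\int_0^te^{-\gamma s}V\,ds$, and define $\eta$ and $J$ by (11) with $V$ in place of $V^\alpha$. The bound on $\nabla^2V^\alpha$ passes to the limit, so $J$ is a locally bounded function. Part (a) follows from (10) and dominated convergence.

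By (17), $\max_i|\bar V_i(t)-V(x_i,t)|\to0$ in probability at every time not excluded. Its time integral also tends to zero in probability. The first limit in (c) follows, because $\delta^2M_k$ and $\eta_k$ are the same affine functionals of $V_k$ as $U$ and $\eta$ are of $V$.

For the second limit, (12) and the symmetry of $K$ give

$$\frac{e^{\gamma t}}n\sum_k\psi(x_k)j_k=\frac1n\sum_k\psi(x_k)\big(j_k(0)+Z_k+G_k\big)+\frac1n\sum_kV_k\,\delta^{-2}(K\psi-\psi)_k.\tag{25}$$

The noise term has variance $O(\delta^{d-2}/m)$, which tends to zero by (4). By Lemma 2, (13) and the law of large numbers, the other terms converge to $\int[\psi(J_0+\Gamma)+\mu V\nabla^2\psi]\,dx$. This equals $e^{\gamma t}\int\psi J\,dx$. ∎

For $d=1,2$, condition (4) is optimal up to logarithms. If (c) holds, then (25) with $\psi=1$ and Lemma 2 force the Gaussian variable $n^{-1}\sum_kZ_k(t)$ to converge to a constant. Its variance is of order $\delta^{d-2}/m$, so $m\gg\delta^{d-2}$ is necessary.

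# 3. REGULARITY AND BURSTS OF THE LIMIT FIELD

Written for $N$, the leading terms of (2)-(3) are $D\,\partial_tN=N^2(\mu\nabla^2N+\eta N)$. For constant $\eta>0$, this is the blow-up equation studied by Friedman and McLeod [1986]. The field of Theorem 1 nevertheless exists for all time, and it has the following structure.

**Theorem 2.** *There is a closed set $\Sigma\subset(0,\infty)$, bounded away from zero, such that the field of Theorem 1 has these properties.*

*(a) Outside $\Sigma$, the firing rate $N=\partial_tU$ exists, $J<\frac12$, and $(J,\eta,N)$ is a classical solution of (2)-(3). Its initial data are $(J_0,\eta_0)$.*

*(b) For $0<h\le1$, the set $\Sigma\cap[0,T]$ can be covered by $C_Th^{-1/2}$ intervals of length $h$. If $s<t\le T$, with $t\in\Sigma$ and $s\notin\Sigma$, then $\max_xN(x,s)\ge c_T(t-s)^{-1/2}$.*

*(c) At every $t>0$, the burst size $u=U(\cdot,t)-U(\cdot,t-)$ satisfies, almost everywhere in space,*

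$$\eta(t)=\eta(t-)-\kappa u,\qquad J(t)=J(t-)+\mu\nabla^2u+\eta(t-)u-\frac\kappa2u^2,\tag{26}$$

$$u\ge0,\qquad J(t)\le\tfrac12,\qquad u\,\big(\tfrac12-J(t)\big)=0.\tag{27}$$

**3.1. Singular times.** We prove (a) and (b), following the argument of Leray [1934] for singular times of the Navier-Stokes equations. Declare that $t\notin\Sigma$ if, along some sequence $\alpha\to0$, the functions $\hat N^\alpha$ are uniformly bounded in a neighborhood of $t$. The set $\Sigma$ is closed. Since $\hat N^\alpha(0)\le D/\min(\frac12-J_0)$, inequality (9) shows that $\Sigma$ misses a neighborhood of zero.

Near a time $t\notin\Sigma$, the equations for $N^\alpha$ are uniformly parabolic along the sequence, and the $\eta^\alpha$ are uniformly Lipschitz. The regularity estimates recalled in appendix A give convergence of $N^\alpha$ in $C^{2,1}$ along a subsequence. Relation (7) becomes (3) in the limit, which proves (a).

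If $t\in\Sigma\cap[0,T]$ and $s<t$, then

$$\liminf_{\alpha\to0}\hat N^\alpha(s)\ge\big(C(t-s)\big)^{-1/2},$$

where $C$ is the constant of (9) on $[0,T+1]$. Otherwise (9) would bound $\hat N^\alpha$ near $t$ along a sequence. This gives the lower bound in (b).

By (8) and Fatou's lemma, the lower limit of $\hat N^\alpha$ along a fixed sequence is integrable on $[0,T]$. Each $t\in\Sigma$ with $t\ge h$ contributes at least $c\sqrt h$ to its integral, from the interval $(t-h,t)$. So an $h$-separated subset of $\Sigma\cap[0,T]$ has at most $C_Th^{-1/2}$ points. This proves (b). ∎

**3.2. Bursts.** We prove (c). Equations (26) are the jumps of (11), since $V(t)-V(t-)=e^{\gamma t}u$. The field $J$ is weakly right-continuous with weak left limits, and the complement of $\Sigma$ is dense. Hence $J(t)\le\frac12$ and $J(t-)\le\frac12$. It remains to show that $J(t)\ge\frac12$ on the open set $\{u>0\}$.

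Let $u(x_0)>0$, and let $\psi$ be a smooth function such that $V(\cdot,t)-\psi$ has a strict maximum at $x_0$ over a closed ball centered there. Take a small $h>0$ such that $t\pm h$ are not jump times. Let $(x_\alpha,s_\alpha)$ maximize

$$V^\alpha(x,s)-\psi(x)-(s-t)/\sqrt h$$

over the product of the ball and $[t-h,t+h]$. Comparison with the point $(x_0,t+h)$ gives, as $\alpha\to0$,

$$V(x_0,t)-\psi(x_0)-2\sqrt h-o(1)\le V^\alpha(x_\alpha,s_\alpha)-\psi(x_\alpha)\le V(x_\alpha,t+h)-\psi(x_\alpha)+o(1).$$

Letting $\alpha\to0$ and then $h\to0$, we find that $x_\alpha\to x_0$ and $V^\alpha(x_\alpha,s_\alpha)\to V(x_0,t)$. This limit exceeds $V(x_0,t-)$, so eventually $s_\alpha>t-h$.

At the maximum, therefore, $\nabla^2V^\alpha\le\nabla^2\psi$ and $\partial_tV^\alpha\ge h^{-1/2}$. By (7), the latter implies $J^\alpha\ge\frac12-C\sqrt h$. Passing to the limit in (11) gives

$$\tfrac12e^{\gamma t}\le J_0(x_0)+\mu\nabla^2\psi(x_0)+\Gamma_{x_0}\big(t,V(x_0,t),V(x_0,\cdot)\big).$$

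Thus $V(\cdot,t)$ is a viscosity subsolution on $\{u>0\}$ of a Poisson equation with Lipschitz right-hand side. It is then also a subsolution in the sense of distributions, which says that $J(t)\ge\frac12$ there. ∎

During a burst, neurons near $x$ fire about $u(x)\delta^{-2}$ times each, within a vanishing mesoscopic time. Multiplying the second equation of (26) by $u$ and using (27) gives

$$\mu\int|\nabla u|^2+\frac\kappa2\int u^3\le\int\eta(t-)\,u^2 .$$

A burst therefore requires supercritical gain somewhere. It must also cover a region whose first Dirichlet eigenvalue is less than $\max\eta(t-)/\mu$.

**3.3. Homogeneous fields.** The following example shows that bursts do occur. Take $\beta=\gamma=q=0$ and $r>0$, with constant initial data, and put $v=\frac12-J$. As in Dou et al. [2024], we use the cumulative activity $U$ as the independent variable. Equations (2), (7) become

$$\frac{dv}{dU}=-\eta,\qquad \frac{d\eta}{dU}=\frac rN-\kappa,\qquad \frac{dt}{dU}=\frac1N=\frac{v+\sqrt{v^2+4D\alpha^2}}{2D}.$$

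As $\alpha\to0$, the last expression converges uniformly to $v_+/D$. The solutions therefore converge to those of a Lipschitz system, which conserves

$$\mathcal E=\frac{\eta^2}2+\frac{r\,v_+^2}{2D}-\kappa v .$$

Apart from one equilibrium, the level sets of $\mathcal E$ are closed curves. If $\mathcal E<0$, the orbit stays in $v>0$ and the field is smooth and periodic. If $\mathcal E>0$, the orbit enters $v<0$ once per cycle, with $\eta=\sqrt{2\mathcal E}$, and leaves with $\eta=-\sqrt{2\mathcal E}$. The time $t$ stands still in between. By Theorem 1, the network then converges to a periodic field with one burst of size $2\sqrt{2\mathcal E}/\kappa$ in each period. Loss of excitability ends each burst, but it does not keep the firing rate bounded.

# 4. DISCUSSION

In the regime studied here, the main proposals of Qin and Sheremet [2022] hold for a spiking network. Two averages obey a closed system, and the activation function has a simple pole. Its coefficient is the noise intensity, as they suggested. The pole lies at half the threshold because a strongly driven population is spread uniformly between reset and threshold. Their description of the firing rate as a process variable also acquires a precise meaning: $N$ is in general a measure in time, and its atoms are the bursts.

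By Theorem 1(a), the limit depends on the connection profile only through $\mu$, and on the admissible initial distributions only through their means. No subsequence is extracted, so the network selects a single continuation after blow-up. We do not claim that relations (26)-(27) alone characterize this continuation.

The derivation starts from a threshold model, and does not justify the reduction of the Hodgkin-Huxley equations to that model. It also differs from the cell model of Qin and Sheremet in three ways:

- A spike lowers the excitability slightly and does not reset it to zero. This keeps the excitability an independent variable on the time scale $\delta^{-2}$.
- The reset subtracts the threshold, which is exactly the loss $Nj_c$ in (1).
- Currents may become negative, so the firing rate does not vanish at $J=0$ and (3) has no additive constant.

Near-critical gain is assumed initially. Slow negative feedback can drive a network toward such a gain [Levina et al., 2007], but we have not analyzed that approach phase. Inhibitory connections remove the monotone dependence on input used in Proposition 5, and would require a different argument.

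# APPENDIX A. ESTIMATES FOR THE REGULARIZED EQUATIONS, LEMMA 1

We drop the superscript $\alpha$. The first equation of (2) reads

$$B'(N)\,\partial_tN=\mu\nabla^2N+\eta N+q-\gamma J,\qquad B'(N)=\alpha^2+D/N^2 .$$

We use two standard results for $\partial_tf=A\nabla^2f+g$, where $A$ lies between positive constants [Lieberman, 1996]. If $f$ and $g$ are bounded, then $f$ obeys a Hölder estimate (Krylov-Safonov). If in addition $A$ and $g$ are Hölder continuous, so are $\partial_tf$ and the second spatial derivatives of $f$ (Schauder). Both estimates hold in the interior, and up to the initial time for smooth data.

Local existence and uniqueness follow by the usual contraction argument in Hölder spaces. The two estimates continue the solution as long as $N$ stays between positive constants. It therefore suffices to prove a priori bounds on $[0,T]$. Unless stated otherwise, the constants below do not depend on $\alpha$.

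*Pointwise bounds.* The equation for $\eta$ gives $-C-\kappa V\le\eta\le C-cV$. At a spatial maximum of $V$, integrating the equation for $J$ yields

$$e^{\gamma t}J\le C+\int_0^t\eta\,dV\le C+CV-cV^2/2 .$$

If this maximum is large, then $J\le-\frac12$ there, and (7) gives $N\le D$. So $\max V$ grows at a bounded rate once it is large. Hence $V$ and $|\eta|$ are bounded.

At a spatial minimum of $N$ with $J\le-\frac12$, we again have $N\le D$, and so $\partial_tJ\ge-C$. Hence $J\ge-C$, and $N\ge1/C$ by (7). It follows that

$$\partial_tB(N)\le\mu\nabla^2N+C_0N.\tag{28}$$

At the maximum, (28) gives $\frac d{dt}B(\hat N)\le C_0\hat N$ almost everywhere. Since $B'\ge\alpha^2$, this bounds $\hat N$ for fixed $\alpha$ and proves global existence. Since $B'\ge D/N^2$, it also gives (9). Finally, it gives $J\le\frac12+C_0\int_0^T\hat N\,dt$. Only the bound on this integral remains.

*The integral bound.* We adapt the iteration of Moser [1964] to norms that are $L^1$ in time. For $p\ge3$, let

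$$\Phi(N)=\int_0^Ny^{p-1}B'(y)\,dy=\frac{DN^{p-2}}{p-2}+\frac{\alpha^2N^p}p,$$

and define $\tilde N(t)$ by $\Phi(\tilde N)=\int\Phi(N)\,dx$. Then $\|N\|_{p-2}\le\tilde N\le\|N\|_p$.

Fix $\chi>1$ such that $H^1(\mathbb T^d)\subset L^{2\chi}$, and put $y=\|N\|_p$ and $z=\|N\|_{\chi p}$. Multiply (28) by $N^{p-1}$, integrate, and apply the Sobolev inequality to $N^{p/2}$. This gives

$$\tilde N^{p-1}\frac d{dt}B(\tilde N)\le-\frac{2c}p\,z^p+C_2\,y^p,\tag{29}$$

with constants independent of $p$. Define $\lambda>1$ by $\lambda^{p-1}=p^2\max(1,1/c,C_2/c)$. Then $\lambda=1+O(p^{-1}\log p)$, and in particular $\lambda$ is bounded.

If $z\ge\lambda y$, the right-hand side of (29) is at most $-cz^p/p$. Since $z/\tilde N\ge\lambda$, we obtain $\frac d{dt}B(\tilde N)\le-pz$.

If $z<\lambda y$, interpolate $L^p$ between $L^{p-2}$ and $L^{\chi p}$. This gives $y\le\lambda^{k/(p-2)}\tilde N$, with $k=2\chi/(\chi-1)$. Thus $(y/\tilde N)^{p-1}\le\lambda^{2k}$, and (29) gives $\frac d{dt}B(\tilde N)\le Cy$.

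In both cases,

$$z\le\lambda y+\frac1p\Big(Cy-\frac d{dt}B(\tilde N)\Big).$$

Let $\mathcal I(p)=\int_0^T\|N\|_p\,dt$. Since $\tilde N$ lies between $\min N$ and $\max N$, we have $B(\tilde N(0))\le0$ and $B(\tilde N(T))\ge-C$. Integration in time therefore gives

$$\mathcal I(\chi p)\le\Big(1+\frac{C\log p}p\Big)\mathcal I(p)+\frac Cp .$$

Iterating along $p=3,3\chi,3\chi^2,\dots$ yields $\mathcal I(\infty)\le C\,\mathcal I(3)+C$. By Hölder's inequality, $\mathcal I(3)\le\mathcal I(\infty)^{2/3}\mathcal I(1)^{1/3}$. Also $\mathcal I(1)\le\max V\le C$. Since $\mathcal I(\infty)$ is finite for each $\alpha$, we conclude that $\mathcal I(\infty)\le C$. ∎

# APPENDIX B. THE NOISE CORRECTION, LEMMA 3

The process $\varrho=\delta^2\zeta'$ solves $d\varrho=\delta^{-2}(K-1)\varrho\,dt+K\,dZ$, with $\varrho(0)=0$. It is therefore centered Gaussian. Let $\hat K(p)$ be the eigenvalues of $K$, indexed by $p\in\mathbb Z^d\cap(-\ell/2,\ell/2]^d$. The Itô isometry gives

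$$\operatorname{Var}\varrho_k(t)\le\frac Cn\sum_p\frac{\hat K(p)^2}{\delta^2+1-\hat K(p)}\qquad(t\le T).$$

The function $F$ is bounded below by a positive constant on some cube. The weights therefore dominate a fixed multiple of the uniform distribution on a lattice cube with of the order of $\delta\ell$ points per side. The Fourier transform of that distribution is a product of Dirichlet kernels, and its modulus is at most $1-c\min(1,\delta^2|p|^2)$. Hence $1-\hat K(p)\ge c\min(1,\delta^2|p|^2)$.

For the modes $|p|>1/\delta$, we use Parseval's identity, $n^{-1}\sum_p\hat K(p)^2=\sum_kw_{ik}^2\le C/m$. Altogether,

$$\operatorname{Var}\varrho_k(t)\le\frac Cm+\frac{C\delta^{d-2}}m\sum_{|p|\le1/\delta}\frac1{1+|p|^2}\le\frac{Cm_d}m .$$

Divide $[0,T]$ into $O(\delta^{-2})$ intervals of length at most $\delta^2/4$. On the interval starting at $s$, the equation for $\varrho$ gives

$$\sup_t\|\varrho(t)\|_\infty\le2\|\varrho(s)\|_\infty+2\sup_t\|K(Z(t)-Z(s))\|_\infty .$$

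Each component of $K(Z(t)-Z(s))$ is a Gaussian martingale with variance at most $C/m$. For fixed $\varepsilon>0$, a union bound now gives

$$\mathbb P\Big(\sup_{t\le T}\|\varrho(t)\|_\infty>\varepsilon\Big)\le Cm\,\delta^{-d-2}\exp(-c\varepsilon^2m/m_d).$$

If $m\le\delta^{-2}$, this tends to zero by (4). If $m>\delta^{-2}$, it tends to zero because $m/m_d\ge\sqrt m$. ∎
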